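# Origin-Destination Nested Booking Limits under Interval Demand: A 7/3-Approximation of the Minimax Regret, Best Possible Unless NP = RP

Claude

*Autonomous unpublished manuscript*

Perakis and Roels studied booking limits that divide the capacity of a network among origin-destination pairs and nest the fare classes of each pair. With divisible requests and demands known only to lie in intervals, they showed that the minimax regret limits of this form solve a linear program with exponentially many constraints.

In this paper, we construct limits for the same model whose maximum regret is at most 7/3 times that optimum, on every network and for any number of classes. They come from a linear program with at most two bounded variables per product and one constraint per resource, followed by a closed-form rule. If the fares within each pair differ by a factor of at most $\kappa\le 2$, the guarantee is $1+\kappa^2/(\kappa^2-\kappa+1)$.

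For every rational $\kappa\in(1,2]$, we also show that no polynomial-time algorithm achieves a smaller constant on general networks unless NP = RP, even with at most two classes per pair.

## 1. Introduction

Network revenue management (RM) decides which requests to accept when products compete for shared resources. When demand distributions cannot be estimated, the seller may still be able to bound each demand from above and below. A natural objective is then to minimize the maximum regret, that is, the largest revenue lost relative to perfect hindsight.

Perakis and Roels (2010) analyzed this objective for the controls of Curry (1990), which give each origin-destination (OD) pair its own capacity and nest the fare classes within it. Their Proposition 4 expresses the problem as a linear program (LP). (Statement numbers refer to the working-paper version.) The LP has a constraint for every choice of one threshold class per OD pair, so its size is exponential. They proposed two approximations: keeping a subset of the constraints and, for partitioned limits, randomizing the hindsight solution. Neither comes with a bound on the loss of optimality, and we show in §5 that the second can lose an arbitrarily large factor.

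In this paper, we determine the best constant factor that can be guaranteed in polynomial time for this problem, assuming NP ≠ RP. Let $\kappa$ be the largest ratio between two fares of the same nest, or 2 if that ratio exceeds 2, and let

$$\alpha=\frac{\kappa^2}{\kappa^2-\kappa+1}\in\Big[1,\frac43\Big]. \tag{1}$$

We keep the assumptions of their Proposition 4: interval demand, divisible requests, and limits that satisfy the capacity constraints. There are two main results.

- One LP, at most twice as large as the classical deterministic LP, and an explicit formula give limits whose maximum regret is at most $1+\alpha\le 7/3$ times the minimum over all such limits (Proposition 2).
- For every rational $\kappa\in(1,2]$, no polynomial-time algorithm achieves a constant below $1+\alpha$ on general networks unless NP = RP (Proposition 3).

**Literature Review.** Distribution-free booking control on a single leg was initiated by Ball and Queyranne (2009). Lan et al. (2008) and Perakis and Roels (2010) solved the single-leg minimax regret problem with interval demand in closed form. Later work on a single leg treats adjustable regret (Lan 2023) and unreliable forecasts (Balseiro et al. 2022, Golrezaei et al. 2023). Poursoltani and Delage (2022) give tractable conservative approximations of general two-stage regret problems. We are not aware of an earlier constant-factor regret guarantee for nested limits on a network.

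The closest approximation results concern linear objectives with interval coefficients. There, the midpoint scenario gives a factor of 2 (Kasperski and Zieliński 2006, Conde 2010). Our factor of 2 for partitioned limits ($\kappa=1$) is the counterpart of that result, and our proof shares with it the use of the algorithm's own solution as a hindsight benchmark. For interval LPs, evaluating the regret is NP-hard (Averbakh and Lebedev 2005). Kasperski and Zieliński (2026) showed that minimizing it is also NP-hard, and hard to approximate within about 1.028 under the Unique Games Conjecture. Nested limits fall outside that framework because they also face an unknown order of arrivals. Proposition 3 shows that this difference puts the factor 2 out of reach.

Our reduction uses several standard tools: unique satisfiability (Valiant and Vazirani 1986), selection between two formulas (Selman 1979), low-degree extensions analyzed one coordinate at a time (Babai et al. 1991, Lund et al. 1992), lifting by conditioning (Lovász and Schrijver 1991), and a potential argument like the one in correlation rounding (Barak et al. 2011).

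**Outline.** Section 2 defines the model. In §3, we construct the booking limits and prove their guarantee. Section 4 proves the matching hardness result, §5 gives two small examples, and §6 concludes.

**Notations.** Vectors and matrices are in bold, a prime denotes transposition, and $x^+=\max\{x,0\}$. The symbol $\mathbb E$ denotes a uniform average over a finite set. When a single nest is under discussion, we drop its index and restrict all vectors to it.

## 2. Problem Statement

A network has $K$ resources with capacities $\mathbf c\ge\mathbf 0$, and $N$ products. Product $j$ has fare $r_j>0$ and uses the nonzero resource vector $\mathbf A_j\ge\mathbf 0$. A demand process $\mathbf D$ is a finite sequence of requests. Each request is for some quantity of one product and may be accepted in part. The order of the requests is arbitrary, and their totals $\mathbf d$ satisfy $\mathbf 0\le\mathbf l\le\mathbf d\le\mathbf u$. All data are finite and rational.

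**Booking Limits.** The products are partitioned into *nests* $S\in\mathcal S$, and the products of a nest share one column $\mathbf A_S$. Singleton nests correspond to partitioned booking limits. We number the classes of a nest so that $r_1\ge\dots\ge r_n$. The decision set is

$$\mathcal F=\{\mathbf y\ge\mathbf 0:\mathbf A\mathbf y\le\mathbf c\}.$$

The control $\mathbf y$ accepts as much of each request as it can while keeping the cumulative sales $\mathbf x$ of every nest within the limits

$$\sum_{i\ge j}x_i\le\sum_{i\ge j}y_i,\qquad j=1,\dots,n.$$

**Decision Criterion.** Let $R(\mathbf y,\mathbf D)$ be the resulting revenue. The maximum regret and the minimax regret are

$$\rho(\mathbf y)=\sup_{\mathbf D}\Big\{\max\{\mathbf r'\mathbf x:\mathbf A\mathbf x\le\mathbf c,\ \mathbf 0\le\mathbf x\le\mathbf d\}-R(\mathbf y,\mathbf D)\Big\},\qquad \rho^*=\inf_{\mathbf y\in\mathcal F}\rho(\mathbf y).$$

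We also consider a larger class of controls. A non-anticipating policy that respects the capacities is *separable* if its decisions on each nest depend only on the requests for that nest and on a random seed independent of demand. Its regret is measured with its expected revenue.

## 3. Minimax Regret

We first write the regret as a sum over nests. We then define the booking limits and bound each term of the sum.

### 3.1 Problem Formulation

For one nest, let

$$F(z;\mathbf d)=\max\Big\{\mathbf r'\mathbf x:\ \sum_jx_j\le z,\ \mathbf 0\le\mathbf x\le\mathbf d\Big\}$$

be the hindsight revenue from $z$ seats. The hindsight revenue of the network is the maximum of $\sum_SF_S(z_S;\mathbf d)$ over

$$\mathcal Z=\Big\{\mathbf z\in\mathbb R_+^{\mathcal S}:\sum_S\mathbf A_Sz_S\le\mathbf c\Big\}.$$

For $t=1,\dots,n+1$, let $\mathbf d^t$ have components $l_j$ for $j<t$ and $u_j$ for $j\ge t$. Define

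$$g(z,\mathbf y)=\max_{1\le t\le n+1}\Big\{F(z;\mathbf d^t)-\sum_{j<t}r_jl_j-\sum_{j\ge t}r_jy_j\Big\},\qquad \bar\rho(\mathbf y)=\max_{\mathbf z\in\mathcal Z}\sum_Sg_S(z_S,\mathbf y).$$

The next proposition is a version of the scenario reduction of Lan et al. (2008) and Perakis and Roels (2010). We prove it in the form that we need.

**Proposition 1.**

*(a) For every $\mathbf y\in\mathcal F$, $\rho(\mathbf y)\le\bar\rho(\mathbf y)$.*

*(b) Given a separable policy, let $\mathbf x$ be its expected sales when $\mathbf d=\mathbf u$ and the classes of each nest arrive as single requests in the order $n,\dots,1$. Then $\mathbf x\in\mathcal F$, $\mathbf x\le\mathbf u$, and the maximum regret of the policy is at least $\bar\rho(\mathbf x)$.*

*Hence $\rho^*=\min_{\mathbf y\in\mathcal F}\bar\rho(\mathbf y)$, and no separable policy has maximum regret below $\rho^*$.*

*Proof.* (a) Fix a demand process and a nest, and let $\mathbf x$ be the final sales. Let $t$ be the smallest index whose limit is reached, with $t=n+1$ if there is none. Class $j$ appears only in the limits $1,\dots,j$, so $x_j=d_j$ for $j<t$. Because limit $t$ is tight, summation by parts gives

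$$\sum_{j\ge t}r_j(x_j-y_j)=\sum_{j>t}(r_{j-1}-r_j)\sum_{i\ge j}(y_i-x_i)\ge0 .$$

Also, $F(z;\mathbf d)\le F(z;\mathbf d^t)+\sum_{j<t}r_j(d_j-l_j)$. Thus $F(z;\mathbf d)-\mathbf r'\mathbf x\le g(z,\mathbf y)$ for every $z$. Now sum over the nests.

(b) Feasibility of the policy gives $\mathbf x\in\mathcal F$ and $\mathbf x\le\mathbf u$. Suppose that a nest receives $\mathbf d^t$ in the same order. Its history is unchanged through class $t$, so the expected sales of each class $j\ge t$ are $x_j$. The sales of each class $j<t$ are at most $l_j$. For any $\mathbf z\in\mathcal Z$, we can choose in each nest the index $t$ that attains $g_S(z_S,\mathbf x)$. The regret is then at least $\sum_Sg_S(z_S,\mathbf x)$. □

To simplify $g$, let

$$\lambda(z)=F(z;\mathbf l)-\mathbf r'\mathbf l,\qquad v_j(z)=l_j+\frac{F(z;\mathbf d^j)-F(z;\mathbf d^{j+1})}{r_j}.$$

The quantities $v_j(z)$ underlie the known single-leg solution with capacity $z$. Telescoping gives

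$$g(z,\mathbf y)=\lambda(z)+\max_t\sum_{j\ge t}r_j\big(v_j(z)-y_j\big). \tag{2}$$

A maximum over $t$ is at least any weighted average over $t$. Therefore

$$g(z,\mathbf y)\ge\lambda(z)+\sum_j\theta_jr_j\big(v_j(z)-y_j\big)\quad\text{whenever }0\le\theta_1\le\dots\le\theta_n\le1. \tag{3}$$

**Lemma 1.** *The function $v_j$ is nondecreasing and takes values in $[l_j,u_j]$. If $\gamma\ge0$ and $\sum_{i:r_i>\gamma}u_i\le z$, then $r_j(v_j(z)-l_j)\ge(r_j-\gamma)(u_j-l_j)$. In particular, $v_j(z)=u_j$ when $\sum_iu_i\le z$.*

*Proof.* The greedy solution gives $F(z;\mathbf d)=\int_0^\infty\min\{z,\sum_{i:r_i>s}d_i\}\,ds$. Since $\mathbf d^j$ and $\mathbf d^{j+1}$ differ only in component $j$,

$$r_j\big(v_j(z)-l_j\big)=\int_0^{r_j}\min\Big\{u_j-l_j,\ \Big(z-\sum_{i:r_i>s}d_i^{j+1}\Big)^+\Big\}\,ds .$$

The integrand is nondecreasing in $z$ and lies in $[0,u_j-l_j]$. Under the stated condition, it equals $u_j-l_j$ for $\gamma\le s<r_j$. □

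### 3.2 Booking Limits from a Compact Linear Program

**Allocation among Nests.** Let $\dot F$ denote the right derivative of $F$ in $z$, which is the fare earned by the marginal seat. We solve

$$\max_{\mathbf z\in\mathcal Z}\ \sum_S\int_0^{z_S}\max\Big\{\dot F_S(s;\mathbf l),\ \frac{\alpha}{1+\alpha}\dot F_S(s;\mathbf u)\Big\}\,ds. \tag{4}$$

Each integrand is a nonincreasing step function with at most $2|S|$ steps of positive height. With one bounded variable per step, (4) is an LP with at most $2N$ variables and $K$ capacity constraints. Let $\hat{\mathbf z}$ be an optimal solution and let $\mathbf p\ge\mathbf 0$ be optimal shadow prices of the capacities.

**Limits within a Nest.** Fix a nest, with allocation $\hat z$, and set

$$\pi=\mathbf p'\mathbf A_S,\qquad\tau=(1+\alpha)\pi,\qquad m=\tau/\alpha,\qquad v_j=v_j(\hat z),\qquad\lambda=\lambda(\hat z).$$

Define the weights

$$a_j=\min\{1,\tau/r_j\},\qquad b_j=\min\{1,(\tau/r_j-\alpha)^+\}.$$

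The booking limits $\hat{\mathbf y}$ are given by

$$\bar y_j=v_j+(1-a_j)(u_j-v_j)-b_j(v_j-l_j),\qquad \hat y_j=\min\Big\{\bar y_j,\ \hat z-\sum_{i<j}\hat y_i\Big\}. \tag{5}$$

Relative to $v_j$, the target $\bar y_j\in[l_j,u_j]$ is raised for fares above $\tau$ and lowered for fares below $m$. The $\hat z$ seats are then assigned to the targets in order of fare. Hence $\hat{\mathbf y}\in\mathcal F$, and $\mathbf r'\hat{\mathbf y}=F(\hat z;\bar{\mathbf y})$ in every nest.

By LP duality, $\hat z$ maximizes over $z\ge0$ the nest's term in (4) minus $\pi z$. The condition on the right derivative gives $\dot F(\hat z;\mathbf l)\le\pi$ and $\dot F(\hat z;\mathbf u)\le m$, that is,

$$\sum_{j:r_j>\pi}l_j\le\hat z,\qquad\sum_{j:r_j>m}u_j\le\hat z. \tag{6}$$

If $\hat z>0$, the left derivative at $\hat z$ is at least $\pi$ for $F(\cdot;\mathbf l)$, or at least $m$ for $F(\cdot;\mathbf u)$. By concavity, at least one of the following cases holds, and both hold if $\hat z=0$.

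- **Case U.** $\hat z$ maximizes $F(z;\mathbf u)-mz$, so that $F(\hat z;\mathbf u)=m\hat z+\sum_j(r_j-m)^+u_j$.
- **Case L.** $\hat z$ maximizes $F(z;\mathbf l)-\pi z$, so that $F(\hat z;\mathbf l)=\pi\hat z+\sum_j(r_j-\pi)^+l_j$.

### 3.3 Performance Guarantee

The main step is to bound the revenue lost when $\bar{\mathbf y}$ is cut back to $\hat z$ seats. For the fixed nest, define

$$e(\gamma)=\lambda+\sum_j\min\{r_j,\gamma\}v_j-\gamma\hat z,\qquad E=(1+\alpha)e(\pi),$$

$$Q=\sum_j(r_j-m)^+(u_j-v_j),\qquad\beta=\sum_jb_jr_j(v_j-l_j),\qquad\psi=F(\hat z;\mathbf l)-\sum_{j:r_j\ge\pi}r_jl_j .$$

We have $\lambda+\mathbf r'\mathbf v=F(\hat z;\mathbf u)\le\gamma\hat z+\sum_j(r_j-\gamma)^+u_j$ for every $\gamma\ge0$. It follows that

$$e(\gamma)\le\sum_j(r_j-\gamma)^+(u_j-v_j), \tag{7}$$

with equality at $\gamma=m$ in Case U.

**Lemma 2.** *Suppose that $\pi>0$. Then*

*(a) $e(\gamma)\le\gamma E/\tau$ for all $\gamma\ge\pi$;*

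*(b) $\alpha Q\le E$;*

*(c) $\beta+\psi^+\le E$;*

*(d) $m\sum_j(1-a_j)(u_j-v_j)\le(\alpha-1)Q$.*

*Proof.* (a) Let $\bar\psi=F(\hat z;\mathbf l)-\sum_{r_j>\pi}r_jl_j$. Then $\bar\psi\ge\psi$, and $\bar\psi\ge0$ by (6). For $\gamma\ge\pi$,

$$e(\gamma)=\bar\psi+\sum_{r_j\le\pi}r_j(v_j-l_j)+\sum_{r_j>\pi}\min\{r_j,\gamma\}v_j-\gamma\hat z. \tag{8}$$

After division by $\gamma$, every term is nonincreasing in $\gamma$. Hence $e(\gamma)/\gamma\le e(\pi)/\pi=E/\tau$.

(b) and (c) in Case U. Here $e(m)=Q\ge0$, so (b) is (a) at $\gamma=m$. We have $b_j=1$ if $r_j\le\pi$, and $b_jr_j=\tau-\alpha\min\{r_j,m\}$ if $r_j>\pi$. Using (8) at $\pi$ and at $m$,

$$E\ge(1+\alpha)e(\pi)-\alpha e(m)=\bar\psi+\sum_{r_j\le\pi}r_j(v_j-l_j)+\sum_{r_j>\pi}b_jr_jv_j\ge\psi^++\beta .$$

(b) and (c) in Case L. Here $\lambda=\pi\hat z-\sum_j\min\{r_j,\pi\}l_j$, so

$$E=(1+\alpha)\sum_j\min\{r_j,\pi\}(v_j-l_j).$$

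This is at least $\beta$, because $b_jr_j\le\min\{r_j,\tau\}$. The function $F(z;\mathbf l)-\pi z$ is strictly decreasing beyond $\sum_{r_j\ge\pi}l_j$. Thus $\hat z$ does not exceed that sum, and $\psi\le0$. This proves (c).

For $r_j>m$, Lemma 1 and (6) give $r_j(v_j-l_j)\ge(r_j-m)(u_j-l_j)$. Equivalently, $m(v_j-l_j)\ge(r_j-m)(u_j-v_j)$. Since $m>\pi$,

$$E\ge\alpha m\sum_{r_j>m}(v_j-l_j)\ge\alpha Q .$$

(d) We compare the sums term by term. Only a class with $a_j<1$ and $v_j<u_j$ contributes to the left side. If there is one, Lemma 1 gives $\hat z<\sum_iu_i$, and then (6) gives $m\ge r_n$. Hence $x=r_j/m$ lies in $(1,r_1/r_n]$. The required inequality is $1-\alpha/x\le(\alpha-1)(x-1)$, which rearranges to

$$\alpha\ge\frac{x^2}{x^2-x+1}.$$

The right side increases on $[1,2]$ and decreases afterward, so this follows from (1). □

**Lemma 3.** *In every nest, $\lambda+\beta+\mathbf r'(\bar{\mathbf y}-\hat{\mathbf y})\le E$.*

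*Proof.* If $\pi=0$, then (6) gives $\sum_ju_j\le\hat z$. In that case $\hat{\mathbf y}=\bar{\mathbf y}=\mathbf u$ and $\lambda=\beta=E=0$.

Suppose that $\pi>0$. By LP duality, $\mathbf r'\hat{\mathbf y}=F(\hat z;\bar{\mathbf y})=\gamma\hat z+\sum_j(r_j-\gamma)^+\bar y_j$ for some $\gamma\ge0$. It therefore suffices to show that $G(\gamma)\le E$ for all $\gamma\ge0$, where

$$\begin{aligned}G(\gamma)&=\lambda+\beta+\sum_j\min\{r_j,\gamma\}\bar y_j-\gamma\hat z\\&=e(\gamma)+\sum_j(1-a_j)\min\{r_j,\gamma\}(u_j-v_j)+\sum_jb_j(r_j-\gamma)^+(v_j-l_j).\end{aligned}$$

Note that $b_j>0$ only if $r_j<m$.

First let $\gamma\ge m$. The last sum vanishes. By (7), and then Lemma 2(d) and (b),

$$\begin{aligned}G(\gamma)&\le\sum_j\big(r_j-a_j\min\{r_j,\gamma\}\big)(u_j-v_j)\le\sum_j\big(r_j-a_j\min\{r_j,m\}\big)(u_j-v_j)\\&\le Q+m\sum_j(1-a_j)(u_j-v_j)\le\alpha Q\le E .\end{aligned}$$

Next let $\pi\le\gamma\le m$, and consider the three terms in the second expression for $G$. The first is at most $\gamma E/\tau$ by Lemma 2(a). The second is at most $(\gamma/m)(\alpha-1)Q\le(\alpha-1)\gamma E/\tau$ by (d) and (b). For $r_j<m$ we have $(r_j-\gamma)^+\le(1-\gamma/m)r_j$, so the third is at most $(1-\gamma/m)\beta\le(1-\gamma/m)E$ by (c). Because $\tau=\alpha m$, these bounds add up to $E$.

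Finally let $0\le\gamma\le\pi$. Since $\bar y_j=l_j$ whenever $r_j\le\pi$, the first expression for $G$ gives

$$G(\gamma)\le\psi+\beta+\gamma\Big(\sum_{r_j\ge\pi}\bar y_j-\hat z\Big).$$

The right side is affine in $\gamma$. At $\gamma=0$ it is at most $E$ by Lemma 2(c). At $\gamma=\pi$ it equals $G(\pi)\le E$. □

We can now prove the first main result.

**Proposition 2.** *In the model of §2, the booking limits defined by (4) and (5) are feasible, can be computed in polynomial time, and satisfy*

$$\rho(\hat{\mathbf y})\le(1+\alpha)\rho^*\le\tfrac73\rho^*.$$

*Proof.* We claim that in every nest, for all $z\ge0$ and $\mathbf y\ge\mathbf 0$,

$$g(z,\hat{\mathbf y})\le g(z,\mathbf y)+\alpha\,g(\hat z,\mathbf y)+\tau\Big(\sum_jy_j-\hat z\Big). \tag{9}$$

Let $\theta_j=a_j$ for all $j$ if $z\ge\hat z$, and $\theta_j=b_j$ otherwise. Put

$$\vartheta_j=\big(\min\{1+\alpha,\tau/r_j\}-\theta_j\big)/\alpha,\qquad V=\sum_j\theta_jr_j\big(v_j(z)-v_j\big).$$

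Then $\alpha\vartheta_j$ equals $\min\{\alpha,(\tau/r_j-1)^+\}$ in the first case and $\min\{\alpha,\tau/r_j\}$ in the second. Hence $\boldsymbol\theta$ and $\boldsymbol\vartheta$ are both admissible in (3), and

$$(\theta_j+\alpha\vartheta_j)r_j=(1+\alpha)\min\{r_j,\pi\}\le\tau .$$

Apply (3) with $\boldsymbol\theta$ to $g(z,\mathbf y)$ and with $\boldsymbol\vartheta$ to $g(\hat z,\mathbf y)$. Each $y_j$ then has a nonnegative coefficient on the right side of (9). Dropping those terms shows that the right side is at least

$$\lambda(z)+V+E-\lambda. \tag{10}$$

For the left side, we use the inequality

$$\big(v_j(z)-\bar y_j\big)^+\le\theta_j\big(v_j(z)-v_j\big)+b_j(v_j-l_j). \tag{11}$$

If $z\ge\hat z$, the right side of (11) is nonnegative, and it exceeds $v_j(z)-\bar y_j$ by $(1-a_j)(u_j-v_j(z))\ge0$. If $z<\hat z$, it equals $b_j(v_j(z)-l_j)\ge0$, and it exceeds $v_j(z)-\bar y_j$ by $(1-b_j)(v_j-v_j(z))+(1-a_j)(u_j-v_j)\ge0$. This proves (11).

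By (2), (11), and $\hat{\mathbf y}\le\bar{\mathbf y}$,

$$g(z,\hat{\mathbf y})\le\lambda(z)+V+\beta+\mathbf r'(\bar{\mathbf y}-\hat{\mathbf y}).$$

By Lemma 3, this is at most (10), and (9) follows.

Now let $\mathbf y\in\mathcal F$ minimize $\bar\rho$, and let $\mathbf z\in\mathcal Z$. Complementary slackness gives $\sum_S\mathbf p'\mathbf A_S\hat z_S=\mathbf p'\mathbf c$. Summing (9) over the nests,

$$\sum_Sg_S(z_S,\hat{\mathbf y})\le\bar\rho(\mathbf y)+\alpha\bar\rho(\mathbf y)+(1+\alpha)\mathbf p'(\mathbf A\mathbf y-\mathbf c)\le(1+\alpha)\bar\rho(\mathbf y).$$

Maximize over $\mathbf z$ and apply Proposition 1. □

By Proposition 1, the same guarantee holds relative to every separable policy, including adaptive and randomized ones.

## 4. Hardness of Approximation

In this section, we show that the constant $1+\alpha$ cannot be lowered when $\kappa>1$. The auxiliary symbols of §§3.2 and 3.3 are no longer in use. We rely on the following theorem of Valiant and Vazirani (1986), combined with the standard solution-preserving reduction to clauses of at most three literals.

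> If a randomized polynomial-time algorithm finds, with probability at least 1/2, the satisfying assignment of every 3-CNF formula that has exactly one, then NP = RP.

We build a network from two formulas, exactly one of which is satisfiable. Which one it is determines how many seats should be protected for the high fare. The first step is to encode a formula in a polyhedral cone whose points can concentrate only on its satisfying assignment.

### 4.1 Encoding a Formula

Let $\phi$ be a 3-CNF formula with $n$ variables and at most one satisfying assignment. Let $k\ge2$ be the least integer with $k^k\ge n$. Take a field $\mathbb F$ of prime order $q\in[2k^2,4k^2]$ and a subset $H$ of size $k$. Because $k^k\le\max\{4,n^3\}$, the number $q^k\le k^{4k}$ is polynomial in $n$.

Identify the variables with distinct points of $H^k$. If $\phi$ is satisfiable, extend its satisfying assignment by zero to $H^k$. Let $w^*:\mathbb F^k\to\mathbb F$ be the unique polynomial of degree less than $k$ in each coordinate that agrees with it on $H^k$.

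The cone $\mathcal C_\phi$ consists of nonnegative vectors $\nu$ with the following coordinates: a mass $|\nu|$; a weight $\nu_v(a)$ for each point $v\in\mathbb F^k$ and value $a\in\mathbb F$; and a weight $\nu_L(P)$ for each axis-parallel line $L$ and univariate polynomial $P$ on $L$ of degree less than $k$. The constraints are:

- $\sum_a\nu_v(a)=|\nu|$ for every $v$, and $\nu_v(a)=\sum_{P:P(v)=a}\nu_L(P)$ whenever $v\in L$;
- $\nu_v$ is supported on $\{0,1\}$ at the variables, and on $\{0\}$ at the other points of $H^k$;
- in every clause, the weights of the values that make its literals true sum to at least $|\nu|$.

**Lemma 4.** *Let $\nu\in\mathcal C_\phi$ satisfy $|\nu|=1$ and $\mathbb E_v\sum_a\nu_v(a)^2>7/8$. Then $\phi$ is satisfiable, and $\nu_v(w^*(v))>3/4$ for every $v$.*

*Proof.* Let $\chi(v)=1-\sum_a\nu_v(a)^2$ be the probability that two independent samples from $\nu_v$ differ. Define $\chi(L)$ in the same way. Distinct polynomials on $L$ agree at fewer than $k$ points. Hence, for any $v_0\in L$,

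$$\mathbb E_{v\in L}\,\chi(v)\ge(1-k/q)\chi(L)\ge(1-k/q)\chi(v_0).$$

Start from any point $v_0$ and randomize its coordinates one at a time. This gives

$$\tfrac18>\mathbb E_v\,\chi(v)\ge(1-k/q)^k\chi(v_0)\ge\chi(v_0)/2 .$$

Thus $\chi(v)<1/4$ at every point. Since $k/q\le1/4$, we also have $\chi(L)<1/3$ on every line.

It follows that each point has a value $w(v)$ of weight above $3/4$, and each line has a polynomial of weight above $2/3$. By the consistency constraints, that polynomial equals $w$ on the line. Interpolating one coordinate at a time shows that $w$ is the low-degree extension of its values on $H^k$.

Every clause has a literal that is true with weight at least $1/3$. Any value other than $w(v)$ has weight below $1/4$, so $w$ makes that literal true. Hence $w$ satisfies $\phi$, and $w=w^*$ by uniqueness. □

The next lemma strengthens this property by repeated conditioning.

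**Lemma 5.** *Fix a positive integer $T$. In polynomial time, one can construct sets $\mathcal I$ and $\Sigma$, depending only on $n$ and $T$, and a cone $\mathcal Q_\phi$ of nonnegative vectors $\mu$, defined by linear constraints with coefficients in $\{0,\pm1\}$. One coordinate $|\mu|$ bounds all the others. For each $I\in\mathcal I$ there are weights $\mu_I(a)$, $a\in\Sigma$, which are distinct coordinates or zero, and which sum to $|\mu|$. Moreover:*

*(a) If $\phi$ is satisfiable, there are labels $a_I^*\in\Sigma$ and a point $\mu^*\in\mathcal Q_\phi$ with $|\mu^*|=\mu_I^*(a_I^*)=1$ for all $I$.*

*(b) Call $a$ false for $I$ if $\phi$ is unsatisfiable or $a\ne a_I^*$. Every $\mu\in\mathcal Q_\phi$ satisfies*

$$\mathbb E_I\sum_{a\text{ false}}\mu_I(a)^2\le\frac8T|\mu|^2 .$$

*Proof.* A *history* is a sequence $s=(v_1,a_1,\dots,v_t,a_t)$ of points and values, with $0\le t\le T$. The vector $\mu$ contains one vector $\nu^s\in\mathcal C_\phi$ for each history. For $t<T$ and every point $v$, we require

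$$\nu^s=\sum_a\nu^{(s,v,a)},\qquad\nu_v^{(s,v,a)}(b)=0\quad\text{for }b\ne a .$$

These constraints imply that $|\nu^{(s,v,a)}|=\nu_v^s(a)$ and that $\nu^s_{v_i}$ is supported on $a_i$. Set $|\mu|=|\nu^\emptyset|$.

Let $\mathcal I$ consist of all $I=(t;v_1,\dots,v_T)$ with $0\le t<T$, and let $\Sigma=\bigcup_{t<T}\mathbb F^t$. Put $\mu_I(a)=|\nu^{(v_1,a_1,\dots,v_t,a_t)}|$ if $a$ has length $t$, and $\mu_I(a)=0$ otherwise.

Call a history true if $\phi$ is satisfiable and $a_i=w^*(v_i)$ for all $i$. For (a), take $a_I^*=(w^*(v_1),\dots,w^*(v_t))$. Let $\nu^s$ consist of the unit masses given by $w^*$ when $s$ is true, and let it be zero otherwise.

For (b), let $U_t$ be the average over $v_1,\dots,v_t$ of $\sum_{a_1,\dots,a_t}|\nu^s|^2$. Let $N_t$ be the part of $U_t$ due to false histories. Every history satisfies $\mathbb E_v\sum_a\nu_v^s(a)^2\le|\nu^s|^2$. For a false history of positive mass, the conclusion of Lemma 4 fails for $\nu^s/|\nu^s|$, so this bound improves to $\frac78|\nu^s|^2$. Hence $U_{t+1}\le U_t-N_t/8$. Summing gives $\sum_{t<T}N_t\le8U_0=8|\mu|^2$. □

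### 4.2 Construction of the Network

Fix a rational $\kappa\in(1,2]$ and $\epsilon\in(0,1)$, and define $\alpha$ by (1). Set $\eta_1=1$ and $\eta_2=1-1/\kappa$. Choose an integer $M>11/(\epsilon\eta_2)$, and let

$$\zeta_1=M+1,\qquad\zeta_2=M,\qquad T=32M^2(M+1)^2 .$$

Let $\phi_1$ and $\phi_2$ be formulas on the same $n$ variables. We assume that one is unsatisfiable and that the other has exactly one satisfying assignment.

**Profiles.** Choose an even integer $D$ for which both numbers $D\eta_i/(M+\eta_i)$ are integers. Let $\iota_i:\mathbb Z_D\to\{0,1\}$ vanish on a fraction $\eta_i/(M+\eta_i)$ of $\mathbb Z_D$. Let $\sigma:\mathbb Z_D\to\{\pm1\}$ have mean zero. Each of the four *modes* $(i,b)\in\{1,2\}\times\{0,1\}$ has two profiles:

$$f_{i0}=(M+\eta_i)\iota_i,\qquad\tilde f_{i0}=2,\qquad f_{i1}=\zeta_i\iota_i,\qquad\tilde f_{i1}=2+2\eta_i\sigma .$$

All profiles take values in $[0,M+1]$. Their means satisfy $\mathbb Ef_{ib}\le M$ and $\mathbb E\tilde f_{ib}=2$.

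**Main and Side Nests.** Write the labels in $\Sigma$ as distinct bit strings of a common length $O(\log n)$. Let $\mathcal H$ be the family of all affine functions of these bits modulo $D$, indexed by their coefficients. It has polynomial size. For uniform $h\in\mathcal H$, the values $h(a)$ are uniform and pairwise independent.

For each *site* $\omega=(I,h)\in\Omega=\mathcal I\times\mathcal H$, create two nests. The *main* nest has fares $(\kappa,1)$ and demands in $[0,1]\times[0,M]$. The *side* nest has one class, with fare 1 and demand in $[0,4]$.

Let $\mathcal M$ be the polytope of tuples $\boldsymbol\mu=(\mu^{ib})$ with $\mu^{ib}\in\mathcal Q_{\phi_i}$ and $\sum_{i,b}|\mu^{ib}|=1$. It is nonempty by Lemma 5(a). We want the allocations $z_\omega$ and $\tilde z_\omega$ of the two nests to satisfy, for some $\boldsymbol\mu\in\mathcal M$,

$$z_\omega\le C_\omega(\boldsymbol\mu):=\sum_{i,b,a}\mu_I^{ib}(a)f_{ib}(h(a)),\qquad\tilde z_\omega\le\tilde C_\omega(\boldsymbol\mu):=\sum_{i,b,a}\mu_I^{ib}(a)\tilde f_{ib}(h(a)). \tag{12}$$

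**Switch Products.** We represent $\boldsymbol\mu$ by further products. Let $\Lambda$ be a common denominator of the profile values, and let $J=\Lambda(M+1)$. For each coordinate $\mu_e$, create $2J$ single-class *switch* nests, each with demand fixed at $1/\Lambda$. Denote their allocations by $s_{e1},\dots,s_{eJ}$ and $\bar s_{e1},\dots,\bar s_{eJ}$. Add a resource with the constraint $s_{ej}+\bar s_{ej'}\le1/\Lambda$ for every pair $j,j'$.

These $2J$ allocations total at most $J/\Lambda$. Equality holds exactly when $s_{ej}=\mu_e/\Lambda$ and $\bar s_{ej}=(1-\mu_e)/\Lambda$ for all $j$, for some $\mu_e\in[0,1]$.

Write the constraints of $\mathcal M$ as "$\le$" inequalities and divide them by $\Lambda$. These inequalities and those in (12) have integer coefficients, of magnitude at most $J$, in the variables $\mu_e/\Lambda$. Move all variables to the left. Replace each term $j\mu_e/\Lambda$ by $s_{e1}+\dots+s_{ej}$, and each term $-j\mu_e/\Lambda$ by $\bar s_{e1}+\dots+\bar s_{ej}-j/\Lambda$. Each inequality becomes the constraint of a new resource with 0/1 coefficients. Its capacity is a multiple of $1/\Lambda$, and is nonnegative because $\mathcal M\ne\emptyset$.

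For $\mathbf z\in\mathcal Z$, let $\Delta(\mathbf z)\ge0$ be the total shortfall of the switch allocations from $J/\Lambda$ per coordinate. Call $\mathbf z$ *tight* if $\Delta(\mathbf z)=0$. The tight allocations are exactly the nonnegative ones that encode some $\boldsymbol\mu\in\mathcal M$ and satisfy (12).

Finally, let $n_0=|\mathcal S|$ and $\Gamma=\Lambda\,n_0!\,n_0\,\|\mathbf c\|_\infty$. Give every switch product the fare $2\Gamma$. The instance can be written down in polynomial time.

**Lemma 6.** *Every $\mathbf z\in\mathcal Z$ is within $\ell_1$ distance $\Gamma\Delta(\mathbf z)$ of a tight allocation, which can be found in polynomial time.*

*Proof.* Write $\mathbf z$ as a convex combination of vertices of $\mathcal Z$. By Cramer's rule, a vertex that is not tight has $\Delta\ge1/(\Lambda\,n_0!)$. Such vertices therefore have total weight at most $\Lambda\,n_0!\,\Delta(\mathbf z)$. Replace them by any tight point. The bound follows because $\mathcal Z$ has $\ell_1$ diameter at most $n_0\|\mathbf c\|_\infty$. Finding a nearest tight point is an LP. □

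### 4.3 Analysis of the Regret

In a main nest, $F(z;\mathbf u)=(\kappa-1)\min\{z,1\}+\min\{z,M+1\}$ and

$$g(z,\mathbf y)=\max\big\{0,\ \min\{z,M\}-y_2,\ F(z;\mathbf u)-\kappa y_1-y_2\big\}. \tag{13}$$

In a side nest, $g(z,y)=(\min\{z,4\}-y)^+$. Both functions are 2-Lipschitz in $z$. In a switch nest with $y\le1/\Lambda$, we have $g(z,y)=2\Gamma(\min\{z,1/\Lambda\}-y)$.

From now on, $i$ is the index of the satisfiable formula, and $a_I^*$ and $\mu^*$ refer to $\phi_i$. For $\boldsymbol\mu\in\mathcal M$ and $\omega=(I,h)$, put $\xi=h(a_I^*)$ and $\theta_b=\mu_I^{ib}(a_I^*)$. Given $I$, the value $\xi$ is uniform, while $\theta_0$ and $\theta_1$ are fixed.

Let $\delta_\omega$ be the sum, over the four modes and both profiles $f$ of each mode, of

$$\Big|\sum_{a\text{ false}}\mu_I(a)\big(f(h(a))-\mathbb Ef\big)\Big|,$$

where $\mu$ is the vector of that mode. By pairwise independence, the Cauchy–Schwarz inequality, and Lemma 5(b), each such term has mean at most $(M+1)\sqrt{8/T}\,|\mu|$. Hence

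$$\mathbb E_\omega\delta_\omega\le2(M+1)\sqrt{8/T}=1/M. \tag{14}$$

The false labels have total weight $1-\theta_0-\theta_1$. Therefore

$$\begin{aligned}C_\omega(\boldsymbol\mu)&\le\theta_0f_{i0}(\xi)+\theta_1f_{i1}(\xi)+(1-\theta_0-\theta_1)M+\delta_\omega,\\ \tilde C_\omega(\boldsymbol\mu)&\le2+2\eta_i\theta_1\sigma(\xi)+\delta_\omega .\end{aligned} \tag{15}$$

**Lemma 7.** *The network satisfies $\rho^*\le|\Omega|(\eta_i+3/M)$.*

*Proof.* Let the switch limits encode $\mu^{i0}=\mu^*$, with the other modes equal to zero. Give each main nest the limits $\iota_i(\xi)\,(\eta_i,M)$ and each side nest the limit 2. These limits $\mathbf y$ satisfy (12), so they are feasible. We bound $\bar\rho(\mathbf y)$.

Against $\mathbf z\in\mathcal Z$, the switch nests contribute at most $-2\Gamma\Delta(\mathbf z)$. By Lemma 6, moving to a nearest tight allocation changes the other contributions by at most $2\Gamma\Delta(\mathbf z)$. It therefore suffices to bound the main and side contributions when $\mathbf z$ is tight, in which case (12) and (15) apply.

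- If $\iota_i(\xi)=1$, the main nest contributes at most $(z_\omega-\zeta_i)^+$ by (13). Since $\zeta_i\ge M$, this is at most $\theta_0\eta_i+\delta_\omega$.
- If $\iota_i(\xi)=0$, the main nest contributes at most $z_\omega+1\le(1-\theta_0-\theta_1)M+1+\delta_\omega$. Given $I$, this event has probability at most $\eta_i/M$.
- The side nest contributes at most $2\eta_i\theta_1\sigma(\xi)^++\delta_\omega$.

Average over $h$ and then over $I$. The terms in $\theta_0$ and $\theta_1$ cancel, and the total per site is at most $\eta_i+\eta_i/M+2\,\mathbb E\delta_\omega\le\eta_i+3/M$. □

We can now prove the second main result.

**Proposition 3.** *Fix a rational $\kappa\in(1,2]$ and $\epsilon>0$, and define $\alpha$ by (1). Consider the instances in which $\mathbf A$ is a 0/1 matrix and every nest has at most two classes, with fare ratio at most $\kappa$. Unless NP = RP, no polynomial-time algorithm returns, on every such instance, limits $\mathbf y\in\mathcal F$ with*

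$$\rho(\mathbf y)\le(1+\alpha-\epsilon)\rho^*.$$

*The same holds for randomized algorithms that succeed with probability at least $2/3$. For $\kappa=2$, the excluded factor is $7/3-\epsilon$.*

*Proof.* We may assume that $\epsilon<1$. Suppose that we are given such limits $\mathbf y$ for the network of §4.2. We show how to find $i$ in polynomial time.

Compute the sales $\mathbf x$ of Proposition 1(b), so that $\mathbf x\le\mathbf u$ and $\bar\rho(\mathbf x)\le\rho(\mathbf y)$. Let $\mathbf X\in\mathcal Z$ be the vector of their nest totals. Lemma 6 gives a point $\boldsymbol\mu\in\mathcal M$ for which the excesses

$$o_\omega=\big(X_\omega-C_\omega(\boldsymbol\mu)\big)^+,\qquad\tilde o_\omega=\big(\tilde X_\omega-\tilde C_\omega(\boldsymbol\mu)\big)^+$$

have total at most $\Gamma\Delta(\mathbf X)$. For each mode $(j,b)$, test whether

$$\mathbb E_I\sum_{a\in\Sigma}\mu_I^{jb}(a)^2\le\frac8T|\mu^{jb}|^2. \tag{16}$$

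If (16) fails, then $\phi_j$ is satisfiable by Lemma 5(b), and we have found $i$.

Suppose that (16) holds for all four modes. The derivation of (14) and (15) then applies with every label treated as false. With $\delta_\omega$ redefined accordingly,

$$X_\omega\le M+\delta_\omega+o_\omega,\qquad\tilde X_\omega\le2+\delta_\omega+\tilde o_\omega,\qquad\mathbb E\delta_\omega\le1/M .$$

To bound $\bar\rho(\mathbf x)$ from below, take the tight allocation that encodes $\mu^{i1}=\mu^*$ and satisfies (12) with equality. It has $z_\omega=\zeta_i\iota_i(\xi)$ and $\tilde z_\omega=2+2\eta_i\sigma(\xi)$. Let $t_\omega\in[0,1]$ be the high-fare component of $\mathbf x$ in the main nest of site $\omega$, and define

$$\ell_1(t)=\kappa-(\kappa-1)t,\qquad\ell_2(t)=t .$$

The contributions are as follows.

- The switch nests together contribute $2\Gamma\Delta(\mathbf X)$.
- A side nest contributes at least $2\eta_i\sigma(\xi)^+-\delta_\omega-\tilde o_\omega$.
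- A main nest with $\iota_i(\xi)=1$ contributes at least $\ell_i(t_\omega)+M-X_\omega\ge\ell_i(t_\omega)-\delta_\omega-o_\omega$. This uses the third term of (13) if $i=1$, and the second term if $i=2$.
- The other main nests form a fraction at most $1/M$. Each contributes at least $0\ge\ell_i(t_\omega)-2$.

The switch contribution covers all the excesses. With $\bar t=\mathbb E_\omega t_\omega$, we obtain

$$\rho(\mathbf y)\ge\bar\rho(\mathbf x)\ge|\Omega|\big(\eta_i+\ell_i(\bar t)-4/M\big).$$

Combine this with Lemma 7, the assumed guarantee, and $1+\alpha\le7/3$. By the choice of $M$,

$$\ell_i(\bar t)\le(\alpha-\epsilon)\eta_i+11/M<\alpha\eta_i .$$

Let $t_0=\alpha\eta_2$. Then $\ell_2(t_0)=\alpha\eta_2$, and (1) gives $\ell_1(t_0)=\kappa-\alpha(\kappa-1)^2/\kappa=\alpha\eta_1$. Since $\ell_1$ is decreasing and $\ell_2$ is increasing, we have $\bar t>t_0$ if $i=1$, and $\bar t<t_0$ if $i=2$. Comparing $\bar t$ with $t_0$ therefore reveals $i$.

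Finally, let $\phi$ have exactly one satisfying assignment. For each variable $\mathsf x$, apply this procedure to $\phi_1=\phi\wedge\mathsf x$ and $\phi_2=\phi\wedge\neg\mathsf x$. If the algorithm is randomized, take a majority over $O(\log n)$ runs. This recovers the assignment, so NP = RP. □

## 5. Numerical Examples

### 5.1 Partitioned Limits

Consider one seat and two products in separate nests. Product 1 has fare 1 and demand fixed at 1. Product 2 has fare $r>2$ and demand in $[0,2r]$. For $\mathbf y\in\mathcal F$,

$$\rho(\mathbf y)=\max\{1-y_1,\ r(1-y_2)-y_1\}.$$

The minimum is $\rho^*=1-1/r$, attained at $(1/r,\,1-1/r)$.

The randomized regret of Perakis and Roels (2010, Proposition 6) lets the benchmark sell $2r$ units of product 2 with probability $1/(2r)$. It equals $r-y_1-y_2/2$, and its unique minimizer is $(1,0)$. These limits have regret $r-1=r\rho^*$, so the ratio is unbounded.

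In (4), we have $\alpha=1$, and the seat is valued at 1 for product 1 and at $r/2$ for product 2. The result is $\hat{\mathbf y}=(0,1)$, with regret $1<2\rho^*$.

### 5.2 Nested Limits

Consider a nest with fares $(2,1)$ and demands in $[0,6]\times[0,10]$, to which (4) allocates 10 seats. Then $\pi=4/7$ and $\mathbf v=(3,10)$, and (5) gives $\hat{\mathbf y}=(4,6)$. Table 1 compares these limits with the single-leg optimum for 10 seats.

Table 1: Regret $g(z,\mathbf y)$ against two hindsight allocations.

| Limits | $z=10$ | $z=16$ |
|---|---|---|
| Single-leg optimum $(3,7)$ | 3 | 9 |
| Formula (5), $(4,6)$ | 4 | 8 |

On an isolated leg, the known closed form is better. In a network, the hindsight solution may give the nest more seats than it was allocated, and the extra protection in (5) hedges against that event. The protected fraction, $2/3$ of the largest high-fare demand, is also the threshold $t_0$ in the proof of Proposition 3 when $\kappa=2$.

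## 6. Conclusions

Under interval demand with divisible requests, one compact LP and a closed-form rule give OD-nested booking limits whose maximum regret is within a factor $7/3$ of the best such limits. The factor falls toward 2 as the fares within each nest come closer together. For every rational fare ratio in $(1,2]$, it is the best constant achievable in polynomial time on general networks, unless NP = RP.

Two questions remain open. The hard instances contain products that use many resources and have very large fares, so smaller factors may be possible on hub-and-spoke or line networks. The guarantee is also relative to separable policies, and it does not compare our limits with controls that share capacity across OD pairs, such as virtual nesting.

## References

Averbakh, I. and Lebedev, V. (2005). On the complexity of minmax regret linear programming. *Eur. J. Oper. Res.*, 160:227–231.

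Babai, L., Fortnow, L., Levin, L. A., and Szegedy, M. (1991). Checking computations in polylogarithmic time. In *Proc. 23rd ACM Symposium on Theory of Computing*.

Ball, M. O. and Queyranne, M. (2009). Toward robust revenue management: Competitive analysis of online booking. *Oper. Res.*, 57(4):950–963.

Balseiro, S., Kroer, C., and Kumar, R. (2022). Single-leg revenue management with advice. arXiv:2202.10939.

Barak, B., Raghavendra, P., and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. In *Proc. 52nd IEEE Symposium on Foundations of Computer Science*.

Conde, E. (2010). A 2-approximation for minmax regret problems via a mid-point scenario optimal solution. *Oper. Res. Lett.*, 38:326–327.

Curry, R. E. (1990). Optimal airline seat allocation with fare classes nested by origins and destinations. *Transp. Sci.*, 24(3):193–204.

Golrezaei, N., Jaillet, P., and Zhou, Z. (2023). Online resource allocation with convex-set machine-learned advice. arXiv:2306.12282.

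Kasperski, A. and Zieliński, P. (2006). An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Inform. Process. Lett.*, 97:177–180.

Kasperski, A. and Zieliński, P. (2026). Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935.

Lan, Y. (2023). Adaptive robust capacity control with adjustable regret. Working Paper 20230103, Peking University HSBC Business School.

Lan, Y., Gao, H., Ball, M. O., and Karaesmen, I. (2008). Revenue management with limited demand information. *Management Sci.*, 54(9):1594–1609.

Lovász, L. and Schrijver, A. (1991). Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.*, 1(2):166–190.

Lund, C., Fortnow, L., Karloff, H., and Nisan, N. (1992). Algebraic methods for interactive proof systems. *J. ACM*, 39(4):859–868.

Perakis, G. and Roels, G. (2010). Robust controls for network revenue management. *Manufacturing & Service Oper. Management*, 12(1):56–76.

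Poursoltani, M. and Delage, E. (2022). Adjustable robust optimization reformulations of two-stage worst-case regret minimization problems. *Oper. Res.*, 70(5).

Selman, A. L. (1979). P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Math. Systems Theory*, 13:55–65.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47:85–93.
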